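\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{{\large Matching in Weakly Separable Multiple Index Models:\\
A Short Proof without Derivatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\footnotesize\bf Abstract}\end{center}

\noindent{\footnotesize
Chen, Khan and Tang (2020) identify a mean potential outcome in a weakly
separable model by matching outcome distributions. Their main theorem gives
the normal limit of the resulting estimator. Their argument differentiates the
matching condition in the propensity score and refers to Vytlacil and Yildiz
(2007) for the limit theory. This note gives a short, self-contained proof.
Countable additivity replaces differentiation, so no smoothness is needed and
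the scores may be compared on any Borel set. One orthogonal decomposition then
gives both the mean and the variance of the estimator. Two provisos implicit in
the original construction are made explicit, and examples show that neither can
be dropped.}

\section{Introduction}

Let an outcome $Y$ and a binary treatment $D$ be generated by
\begin{align}
Y&=DY_1+(1-D)Y_0,\qquad Y_d=g(v(X,d),\varepsilon), \label{outcome}\\
D&=1\{U<\theta(Z)\}. \label{selection}
\end{align}
The functions $g$, $v$ and $\theta$ are unknown and Borel measurable, and both
the index $v$ and the disturbance $\varepsilon$ may be vectors. The observed
variables $(X,Z)$ are independent of the unobserved $(\varepsilon,U)$. With $U$
normalized to be uniform on $(0,1)$, equation (\ref{selection}) reads
$D=1\{U<P\}$, where $P\equiv\Pr(D=1|Z)$. The parameter of interest is
$\Delta\equiv E[Y_1]$.

Vytlacil and Yildiz (2007) proposed to recover the missing $Y_1$ of an
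untreated person with covariates $x$ from untreated people whose covariates
$\tilde x$ satisfy $v(\tilde x,0)=v(x,1)$. They find such pairs from
conditional means, under a single index and a monotonicity condition. Chen,
Khan and Tang (2020), henceforth CKT, find the pairs from conditional
distributions and thereby remove both restrictions. Their Theorem 5.1 says that
the average of observed and imputed outcomes is asymptotically normal, with an
explicit variance, when the functions used in the imputation are known.

To show that the matches are correct, CKT differentiate with respect to the
propensity score, as in the local instrumental variables method of Heckman and
Vytlacil (1999). Their revision (Chen, Khan and Tang, 2022) keeps this step. It
justifies the derivative by adding a continuity assumption and working on the
interior of the support. For the limit distribution, CKT refer to the arguments
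of Vytlacil and Yildiz (2007).

The proof below keeps the plan of these papers, which is to match, impute and
average, and carries it out with less. It takes no derivative, so it needs
neither the added continuity assumption nor Lebesgue's differentiation theorem
in its place. The appeal to Vytlacil and Yildiz is replaced by the single
identity (\ref{split}), and the only limit theorem needed for the main result
is that of Lindeberg and L\'evy. CKT's Assumptions A-3 and A-5 are not invoked,
$P$ need not have a density, and their strong overlap condition is weakened to
$0<P<1$.

The tools themselves are not new. Lemma \ref{gaps} is a form of the classical
fact that an absolutely continuous function has derivative zero almost
everywhere on a level set (Gilbarg and Trudinger, 1983, Lemma 7.7). Working
with differences and disjoint unions of sets of values of $U$, instead of local
instruments, is the Dynkin system idea used by Jun, Pinkse and Xu (2016).

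The proof is contained in Sections \ref{identification} and \ref{estimation}.
Section \ref{examples} only illustrates the hypotheses.

\section{Identification}\label{identification}

As in CKT, conditioning on $(X,P)=(x,p)$ means substituting $(x,p)$ into the
model and leaving the law of $(\varepsilon,U)$ unchanged. By independence this
is a version of the conditional law. Fix also a conditional law of
$\varepsilon$ given $U$, and write
\[
F_{g|u}(y;a)\equiv\Pr\{g(a,\varepsilon)\le y\mid U=u\}.
\]
As $p$ moves from $p_2$ to $p_1$, let $h_1(x,y,p_1,p_2)$ be the increase in
$\Pr(Y\le y,D=1|X=x,P=p)$, and let $h_0(x,y,p_1,p_2)$ be the decrease in
$\Pr(Y\le y,D=0|X=x,P=p)$. Both are features of the observed data. Since
$D=1\{U<P\}$,
\begin{equation}
h_d(x,y,p_1,p_2)=\int_{p_2}^{p_1}F_{g|u}(y;v(x,d))\,du,\qquad d=0,1. \label{h}
\end{equation}
CKT compare $x$ with $\tilde x$ through the distance $\rho$ given by
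\[
\rho(x,\tilde x)^2\equiv\int\!\!\int_T\!\int_T
\big[h_1(x,y,p_1,p_2)-h_0(\tilde x,y,p_1,p_2)\big]^2dp_1\,dp_2\,w(y)\,dy .
\]
Here $w\ge0$ is a weight function and $T$ is the set of scores at which the
comparison is made. In CKT, $T$ is the set where the conditional density of $P$
exceeds a constant $c$. Here it may be any Borel subset of $[0,1]$, and it may
depend on $(x,\tilde x)$.

The next lemma shows what a zero distance implies.

\begin{lemma}\label{gaps}
Let $\delta$ be integrable on $[0,1]$. If $\int_{p_2}^{p_1}\delta(u)\,du=0$ for
almost all $(p_1,p_2)\in T\times T$, then $\delta=0$ almost everywhere on $T$.
\end{lemma}

\begin{proof}
We may suppose that $T$ has positive measure. By Fubini's theorem there is a
$p_0$ such that the closed set $K\equiv\{p\in[0,1]:\int_{p_0}^p\delta=0\}$
contains almost all of $T$. The integral of $\delta$ vanishes on every interval
with both endpoints in $K$. The compact set $K\cap[0,t]$, if nonempty, is one
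such interval (from its minimum to its maximum) with at most countably many
disjoint such intervals (its gaps) removed. By countable additivity,
$\int_0^t\delta1_K=0$ for every $t$. Thus the finite measures with densities
$\delta^+1_K$ and $\delta^-1_K$ have the same distribution function, and so
$\delta1_K=0$ almost everywhere.
\end{proof}

Suppose $\rho(x,\tilde x)=0$. Then the double integral over $T\times T$
vanishes for almost every $y$ with $w(y)>0$. For each such $y$, by (\ref{h}),
the lemma applies to
$\delta(u)=F_{g|u}(y;v(x,1))-F_{g|u}(y;v(\tilde x,0))$. Hence
\begin{equation}
\begin{split}
&F_{g|p}(y;v(x,1))=F_{g|p}(y;v(\tilde x,0))\\
&\qquad\text{for almost all $(y,p)$ with $w(y)>0$ and $p\in T$.}
\end{split}\label{F}
\end{equation}

Call $\tilde x$ a \emph{match} for $(x,p)$ if $\rho(x,\tilde x)=0$ and
$(\tilde x,p)$ lies in the support of $(X,P)$. The hypotheses are listed next,
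with CKT's numbering.\medskip

\noindent ASSUMPTION A-1: $U$ is (normalized to be) uniform on $(0,1)$, and
$0<P<1$.\footnote{The second part is implied by CKT's overlap condition. It
makes the supports of $X$ given $D=0$ and given $D=1$ equal to the support of
$X$.}\medskip

\noindent ASSUMPTION A-2: $(X,Z)$ is independent of $(\varepsilon,U)$.\medskip

\noindent ASSUMPTION A-4: For $x$ and $\tilde x$ in the support of $X$,
(\ref{F}) implies $v(x,1)=v(\tilde x,0)$.\medskip

\noindent CONDITION M: With probability one, $(X,P)$ has a match.\medskip

Under A-4, a zero distance forces equal indices, and the converse is clear from
(\ref{h}). Therefore
\begin{equation}
\rho(x,\tilde x)=0\iff v(x,1)=v(\tilde x,0). \label{equiv}
\end{equation}
Consequently, for every match $\tilde x$ of $(x,p)$,
\begin{equation}
\begin{split}
\Law(Y\mid D=0,X=\tilde x,P=p)&=\Law\big(g(v(x,1),\varepsilon)\mid U\ge p\big)\\
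&=\Law(Y_1\mid D=0,X=x,P=p).
\end{split}\label{law}
\end{equation}
Since $Y_1$ is observed when $D=1$, this identifies its whole conditional
distribution:
\[
\begin{split}
\Pr(Y_1\le y|X=x)={}&\Pr(Y\le y,D=1|X=x,P=p)\\
&+\Pr(Y\le y,D=0|X=\tilde x,P=p).
\end{split}
\]

The list above makes explicit two provisos on which CKT's construction relies.
First, CKT take the existence of matches for granted when they define their
estimator. Condition M records this, and without it the estimator is undefined.

Second, CKT print A-4 with equality for all $y$ and all $p$ in the common
conditional support of $P$. Just before their theorem they assert that this
yields (\ref{equiv}). That step requires A-4 to hold on the values of $(y,p)$
that the distance uses, which is how it is stated here.\footnote{The words
``almost all'' appear because $F_{g|p}$ is determined only for almost all $p$.
Suppose that $w>0$ and that, as in the 2022 revision, $T$ is open and $F_{g|p}$
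is continuous in $p$. Then continuity in $p$ and right continuity in $y$ make
(\ref{F}) the same as equality for all $y$ and all $p\in T$.} When $T$ is an
interval, (\ref{F}) also implies $\rho(x,\tilde x)=0$, so the present A-4 is
equivalent to their assertion. In any case, A-4 is used only through
(\ref{equiv}). The proof therefore covers every reading of CKT's assumptions
under which that assertion is true.

\section{Examples}\label{examples}

The derivation of (\ref{F}) treats one $y$ at a time and uses no special
property of the event $\{Y\le y\}$. It applies unchanged to CKT's multinomial
model, with events $\{Y=y\}$ and a sum over $y$, and to their Roy model, where
the events also record the chosen sector. The first example below checks A-4 in
the present form. The other two show that the theorem is false if either
proviso is dropped.\bigskip

\noindent\textbf{Example 1. (Location and scale)} In CKT's first example,
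$g(a,\varepsilon)=a_1+a_2\varepsilon$ with $a_2>0$, and the distribution
function of $\varepsilon$ given $U=u$ is strictly increasing. Let $T$ and
$\{w>0\}$ have positive measure, and put $a=v(x,1)$ and $b=v(\tilde x,0)$. If
(\ref{F}) holds, the equality in it holds for some $p$ at two values of $y$. At
both values $(y-a_1)/a_2=(y-b_1)/b_2$, so $a=b$. Thus CKT's verification of A-4
survives trimming.\bigskip

\noindent\textbf{Example 2. (No matches)} Let $P=Z$ be uniform on $(1/4,3/4)$
and independent of $X$. Take $\varepsilon=U$, $v(x,d)=d$ and
$g(a,\varepsilon)=a\,(1+\kappa1\{\varepsilon>3/4\})$ with $\kappa\ge0$. All of
CKT's printed assumptions A-1 to A-5 hold. Since $Y=D$, the law of the data
does not depend on $\kappa$, whereas $\Delta=1+\kappa/4$. No estimator is
consistent for every $\kappa$.\bigskip

\noindent\textbf{Example 3. (False matches caused by trimming)} Let $X$ be
Bernoulli$(1/2)$. Let $P=Z$ be independent of $X$, with density $3$ on
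$(1/4,1/2)$ and density $1$ on $(1/2,3/4)$. Take $\varepsilon=U$, $v(x,1)=1$,
$v(x,0)=x$ and $g(a,\varepsilon)=a1\{\varepsilon>1/2\}$. The printed
assumptions hold, because scores above $1/2$ distinguish the two index values,
and $\tilde x=1$ is always a correct match. With $c=2$, however,
$T=(1/4,1/2)$ and $\rho\equiv0$. Half of the matched untreated population then
has $X=0$ and hence $Y=0$. The imputed mean is half the correct one, and the
estimator below converges to $\Delta-\frac12E[(1-D)Y_1]<\Delta$.

\section{Estimation}\label{estimation}

Let $(Y_i,D_i,X_i,Z_i)$, $i=1,\dots,n$, be a random sample, with propensity
scores $P_i$. CKT's estimator is
\begin{align*}
\hat\Delta&\equiv\frac1n\sum_{i=1}^n\big(D_iY_i+(1-D_i)\hat Y_i\big),\\
\hat Y_i&\equiv E\big[Y\mid D=0,\ \rho(x,X)=0,\ P=p\big]\Big|_{(x,p)=(X_i,P_i)}.
\end{align*}
The conditional law that defines $\hat Y_i$ is a mixture, over matches
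$\tilde x$, of the laws on the left of (\ref{law}). These laws are all the
same, so the mixing distribution is irrelevant, even if the conditioning event
has probability zero. Hence
\begin{equation}
\hat Y_i=E[Y_1\mid D=0,X=X_i,P=P_i]. \label{impute}
\end{equation}
We can now state and prove CKT's Theorem 5.1.

\begin{theorem}\label{main}
Suppose that A-1, A-2, A-4 and M hold and that $E[Y_1^2]<\infty$. Then
\[
\sqrt n\,(\hat\Delta-\Delta)\overset{d}{\to}N(0,V),
\]
where
\[
V=\Var\big(E[Y_1|X,P,D]\big)+E\big[P\Var(Y_1|X,P,D=1)\big].
\]
\end{theorem}

\begin{proof}
Put $m\equiv E[Y_1|X,P,D]$ and $R\equiv D(Y_1-m)$. Both are square integrable.
By (\ref{impute}), the summands of $\hat\Delta$ are independent copies of
\begin{equation}
DY_1+(1-D)m=m+R. \label{split}
\end{equation}
Since $E[R|X,P,D]=0$, the term $R$ has mean zero and is uncorrelated with $m$.
So $m+R$ has mean $\Delta$ and variance $\Var(m)+E[R^2]$. This variance is $V$,
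because $E[D|X,P]=P$ gives
\[
E[R^2]=E\big[D\Var(Y_1|X,P,D=1)\big]=E\big[P\Var(Y_1|X,P,D=1)\big].
\]
The Lindeberg--L\'evy theorem completes the proof.\footnote{If
$\xi_1,\xi_2,\dots$ are i.i.d.\ with mean $\mu$ and finite variance $\sigma^2$,
then $n^{-1/2}\sum_{i\le n}(\xi_i-\mu)\overset{d}{\to}N(0,\sigma^2)$
(Billingsley, 1995, Theorem 27.1). When $\sigma^2=0$ this holds trivially, with
$N(0,0)$ the point mass at zero.}
\end{proof}

The same identity covers CKT's weighted estimator $\hat\Delta_w$, which
averages the summands over the observations with $X_i\in A$. Let
$\pi\equiv\Pr(X\in A)>0$ and $\Delta_A\equiv E[Y_1|X\in A]$. By (\ref{split}),
\[
\hat\Delta_w-\Delta_A=
\frac{n^{-1}\sum_i1\{X_i\in A\}(m_i-\Delta_A+R_i)}{n^{-1}\sum_i1\{X_i\in A\}}.
\]
By the calculation above, the terms in the numerator have mean zero and
variance $\pi V_A$, where
\[
V_A\equiv\Var(m|X\in A)+E\big[P\Var(Y_1|X,P,D=1)\mid X\in A\big].
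\]
The denominator tends to $\pi$ in probability, so
$\sqrt n(\hat\Delta_w-\Delta_A)\overset{d}{\to}N(0,V_A/\pi)$. Here matches are
needed only when $X\in A$.

\section{Conclusion}

CKT's theorem rests on two elementary facts. A function that integrates to zero
between the points of a set vanishes almost everywhere on that set, and with
A-4 this makes every match correct. Each summand of the estimator is then a
conditional mean of $Y_1$ plus an orthogonal residual, which gives the limit
distribution.

Like the original, Theorem \ref{main} treats the propensity score, the
functions $h_0$ and $h_1$, and the regression defining $\hat Y_i$ as known.
Estimating them adds sampling error, and nothing is claimed here about the
variance in that case.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

\textsc{Billingsley, P.} (1995): \emph{Probability and Measure}, 3rd ed. Wiley.

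\textsc{Chen, S., S. Khan, and X. Tang} (2020): ``Dummy Endogenous Variables in
Weakly Separable Multiple Index Models without Monotonicity,''
arXiv:2003.04337.

\textsc{Chen, S., S. Khan, and X. Tang} (2022): ``Endogeneity in Weakly
Separable Models without Monotonicity,'' arXiv:2208.05047.

\textsc{Gilbarg, D., and N. S. Trudinger} (1983): \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed. Springer.

\textsc{Heckman, J. J., and E. Vytlacil} (1999): ``Local Instrumental Variables
and Latent Variable Models for Identifying and Bounding Treatment Effects,''
\emph{Proceedings of the National Academy of Sciences}, 96, 4730--4734.

\textsc{Jun, S. J., J. Pinkse, and H. Xu} (2016): ``Estimating a Nonparametric
Triangular Model with Binary Endogenous Regressors,'' \emph{Econometrics
Journal}, 19, 113--149.

\textsc{Vytlacil, E., and N. Yildiz} (2007): ``Dummy Endogenous Variables in
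Weakly Separable Models,'' \emph{Econometrica}, 75, 757--779.
\par}

\end{document}
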